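# A Short Proof of the Performance Bound for Trust Region-Guided PPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust Region-Guided PPO (TRGPPO) replaces the constant clipping range of proximal policy optimization (PPO) by the range of ratios allowed in a KL trust region. Wang, He, Tan and Gan showed that, for a suitable radius, this widens the clipping range, preserves the maximum KL divergence, and improves the empirical performance bound. We give a shorter proof of their theorem, with no Lagrange multipliers, no derivatives and no computation of the adaptive clipping range. One identity for relative entropy shows that the radius equals the largest divergence of PPO. The comparison then follows from the definitions. Small examples show that two conventions implicit in the original proof are necessary.

## 1 Introduction

Policy optimization methods limit how far one update can move the policy. Trust region policy optimization (TRPO) [3] bounds a KL divergence, while PPO [2] clips a probability ratio. TRGPPO [1] clips each ratio at the most extreme values that the KL bound permits. Its main guarantee, Theorem 4 of [1], says that it achieves a performance bound at least as good as that of PPO at the same maximum divergence.

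The original proof computes both updates. It solves one Karush–Kuhn–Tucker (KKT) system for the clipping range and another for the optimal policy of least divergence. It then differentiates the divergence in the old probability and in the clipping range, compares divergences across states, and inverts these relations to compare the ranges.

We show that nothing about TRGPPO needs to be computed. Suppose that the radius of the trust region is the largest divergence of the PPO solution. Then that solution is feasible in the problem defining the adaptive range, so TRGPPO moves every sampled ratio at least as far in the favorable direction. The TRGPPO solution therefore also maximizes the PPO objective, and its maximum divergence is squeezed between that of PPO and the radius. It remains to identify the radius, which takes one identity.

The printed theorem needs care in two places. Its claim about untruncated ranges holds for the endpoint that enters the objective, and its strict inequality needs a sample with nonzero advantage. These are the cases that the argument in [1] treats. Section 6 shows that the broader literal readings are false.

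## 2 Related Work

The theorem and its setting are due to Wang et al. [1]. So are the description of the maximizers of the clipped objective, the formula for PPO's divergence, and its monotonicity in the old probability. We reprove each of these facts. Wang et al. [4] showed that bounding the sampled ratio does not bound the KL divergence, which explains why one compares maximizers of least divergence.

The closest later work is BandPO by Li et al. [5]. For general $f$-divergences, they show that the extremal policy rescales all other actions proportionally, reduce the clipping range to a scalar equation, and prove that its endpoints are monotone. Our proof does not need this description of the range. Qi et al. [6] use the divergence of a sampled action against its complement as a practical trust region criterion. We know of no proof of the comparison theorem other than that in [1].

Identity (8) below is the classical chain rule for relative entropy [7], applied after splitting one action in two. Our contribution is to use it for both minimization and strict monotonicity, and to replace the analysis of TRGPPO by a feasibility argument.

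## 3 Preliminaries

We work in the setting in which [1] proves its theorem. The action space is finite. The samples $(s_t,a_t)$, $1\le t\le T$, have distinct states and estimated advantages $A_t$. A policy may be chosen independently at each state. Write

$$
p_t=\pi_{\rm old}(a_t|s_t),\qquad r_t(\pi)=\frac{\pi(a_t|s_t)}{p_t},\qquad D_t(\pi)=\mathrm{KL}\big(\pi_{\rm old}(\cdot|s_t)\,\|\,\pi(\cdot|s_t)\big),
$$

where $\mathrm{KL}(P\|Q)=\sum_a P(a)\log\frac{P(a)}{Q(a)}$. As for the softmax policies of [1], we have $0<p_t<1$.

We use two elementary facts [7]. First, $\mathrm{KL}(P\|Q)\ge0$, with equality only if $P=Q$. Second, $Q\mapsto\mathrm{KL}(P\|Q)$ is convex, and it is continuous as a map into $[0,+\infty]$.

The empirical form of the performance bound of [3] is

$$
\hat M(\pi)=\hat\eta+\frac1T\sum_{t=1}^T r_t(\pi)A_t-C\max_t D_t(\pi),
$$

where $\hat\eta$ and $C$ do not depend on $\pi$.

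Given clipping ranges $l_t\le1\le u_t$, define the *active endpoint* $c_t$ to be $u_t$ if $A_t>0$, $l_t$ if $A_t<0$, and $1$ if $A_t=0$. The clipped objective is the average over $t$ of

$$
\min\big(r_t(\pi)A_t,\ \mathrm{clip}(r_t(\pi),l_t,u_t)A_t\big)=\min\big(r_t(\pi)A_t,\ c_tA_t\big).
$$

Each term is at most $c_tA_t$. Hence, provided some policy satisfies

$$
r_t(\pi)A_t\ge c_tA_t\quad\text{for all }t, \tag{1}
$$

the maximizers are exactly the policies that satisfy (1).

Following [1], the *solution* of a method is a maximizer that minimizes every $D_t$ among all maximizers. It exists by compactness, since the problem separates over the states.

## 4 The Policy Divergence of PPO

PPO uses the range $(1-\epsilon,1+\epsilon)$ with $0<\epsilon<1$. Let $x_t$ denote its active endpoints and $\pi^{\rm P}$ its solution. For $0<p<1$ and $0<x<1/p$, put

$$
g(p,x)=(1-p)\log\frac{1-p}{1-px}-p\log x.
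$$

Say that $\pi$ *reaches* $x$ at sample $t$ if $r_t(\pi)\ge x>1$ or $r_t(\pi)\le x<1$.

**Lemma 1.** *Let $0<x<1/p_t$ and $x\neq1$.*

*(a) The minimum of $D_t(\pi)$ over the policies that reach $x$ at sample $t$ is $g(p_t,x)$.*

*(b) If $0<p<p_t$, then $g(p,x)<g(p_t,x)$.*

All proofs are in Appendix A. The lemma says that reaching a given ratio costs more at a more probable action. PPO's largest divergence should therefore occur at one of the probabilities

$$
p^+=\max_{t:A_t>0}p_t,\qquad p^-=\max_{t:A_t<0}p_t.
$$

The radius chosen in [1] is

$$
\delta=\max\big(g(p^+,1+\epsilon),\ g(p^-,1-\epsilon)\big). \tag{2}
$$

A term is omitted if no advantage has the corresponding sign, and $\delta=0$ if all advantages vanish.

**Lemma 2.** *Assume $\max_tD_t(\pi^{\rm P})<\infty$. Then the maximizers of PPO are the policies satisfying (1) with $c_t=x_t$, and*

$$
\max_tD_t(\pi^{\rm P})=\delta. \tag{3}
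$$

*Moreover, $D_t(\pi^{\rm P})<\delta$ whenever $A_t\ne0$ and $p_t\notin\{p^+,p^-\}$.*

Thus (2) is the radius of the smallest trust region that contains the PPO solution.

## 5 Comparison of TRGPPO and PPO

### 5.1 The Adaptive Clipping Range

TRGPPO uses the endpoints

$$
l_t^\delta=\min\{r_t(\pi):D_t(\pi)\le\delta\},\qquad u_t^\delta=\max\{r_t(\pi):D_t(\pi)\le\delta\}. \tag{4}
$$

Its truncated version uses $\min(l_t^\delta,1-\epsilon)$ and $\max(u_t^\delta,1+\epsilon)$. Let $y_t$ denote the active endpoints of (4) and $\pi^{\rm G}$ the TRGPPO solution. For every sign of $A_t$, the definition gives

$$
y_tA_t=\max\{r_t(\pi)A_t:D_t(\pi)\le\delta\}. \tag{5}
$$

This is all that the comparison uses about the adaptive range.

### 5.2 Divergence and Performance Bound

**Theorem 1** (Theorem 4 of [1]). *Assume $\max_tD_t(\pi^{\rm P})<\infty$, and let TRGPPO use the radius (2) with the same $\epsilon$ as PPO. Then:*

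*(i) $u_t^\delta\ge1+\epsilon$ when $A_t>0$, and $l_t^\delta\le1-\epsilon$ when $A_t<0$. Hence the truncated ranges, which satisfy both inequalities at every sample, give the same objective as (4).*

*(ii) $\max_tD_t(\pi^{\rm G})=\max_tD_t(\pi^{\rm P})$.*

*(iii) $\hat M(\pi^{\rm G})\ge\hat M(\pi^{\rm P})$. The inequality is strict if some sample with $A_t\neq0$ has $p_t\notin\{p^+,p^-\}$.*

The proof consists of two chains of inequalities, valid at every sample:

$$
x_tA_t\ \le\ r_t(\pi^{\rm P})A_t\ \le\ y_tA_t\ \le\ r_t(\pi^{\rm G})A_t, \tag{6}
$$

$$
D_t(\pi^{\rm P})\ \le\ D_t(\pi^{\rm G})\ \le\ \delta. \tag{7}
$$

Together with (5), they also show that $\pi^{\rm G}$ maximizes $\sum_t r_t(\pi)A_t$ over the whole trust region. In other words, it solves the empirical TRPO problem.

The inactive endpoints have no effect on the update. The next result determines exactly when they too are widened without truncation.

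**Corollary 1.** *In the setting of Theorem 1, let $p^*=\max_tp_t$. Both $u_t^\delta\ge1+\epsilon$ and $l_t^\delta\le1-\epsilon$ hold at every sample if and only if $(1+\epsilon)p^*<1$ and $g(p^*,1\pm\epsilon)\le\delta$ for both signs. In particular, they hold if $p^+=p^-=p^*$.*

## 6 Didactic Examples

The first two examples show that the conventions in Theorem 1 cannot be dropped. Both have two actions, and in both the divergence of PPO is finite.

**Example 1 (inactive endpoint).** Take $\epsilon=1/5$ and two samples with $(p_t,A_t)=(1/2,1)$ and $(9/10,-1)$. Every policy has $r_2\le10/9$, so $u_2^\delta<1+\epsilon$.

**Example 2 (zero advantage).** Take three samples with $(p_t,A_t)=(1/2,1)$, $(1/2,-1)$ and $(1/4,0)$. At the first two, $D_t=-\frac12\log(1-(r_t-1)^2)$, while $\delta=-\frac12\log(1-\epsilon^2)$. Hence $y_t=x_t$ for all $t$, and the two objectives coincide. There is no strict improvement, although $p_3\notin\{p^+,p^-\}$.

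Theorem 3 of [1] is a separate claim about exploration in bandits, which neither proof of Theorem 1 uses. It asserts that TRGPPO gives the optimal arm at least as much expected probability as PPO, provided $\delta\le g(q,1+\epsilon)$ at each step. Here $q$ is the largest probability of a suboptimal arm with positive reward. With this hypothesis imposed up to the time of comparison, the claim fails.

**Example 3 (exploration).** Take three arms with positive rewards, the first being optimal. Let $\pi_0=(0.01,0.2,0.79)$, $\epsilon=0.01$ and $\delta=10^{-4}$. In Algorithm 1 of [1], a sampled arm $i$ gains mass $m_i=\pi_0(i)(u_i-1)$, and each other arm loses $m_i/2$.

PPO has $m=(0.0001,0.002,0.0079)$. For truncated TRGPPO, Pinsker's inequality $\mathrm{KL}(P\|Q)\ge2(P(a)-Q(a))^2$ gives $m_1,m_2\le0.0071$ and $m_3=0.0079$. Since $g(0.2,1.02)<10^{-4}$, Lemma 1(a) gives $m_2\ge0.004$.

Every resulting policy is a probability distribution with $0.78<q<0.8$. So $g(q,1.01)\ge2(0.0078)^2>\delta$ both before and after the step. Nevertheless,

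$$
\mathbb E\,\pi_1^{\rm TRGPPO}(1)-\mathbb E\,\pi_1^{\rm PPO}(1)\le0.01\cdot0.007-\tfrac12\cdot0.2\cdot0.002<0.
$$

## 7 Conclusion

The performance guarantee of TRGPPO has a simple explanation. Its trust region is the smallest one that contains the PPO solution, and its update is the best one in that region. The first fact follows from one identity for relative entropy, and the second from the definition of the clipping range.

## Appendix A. Theorem Proof

### A.1 Results in Section 4

**Proof of Lemma 1.** Let $P=\pi_{\rm old}(\cdot|s_t)$, let $e$ be the point mass at $a_t$, and let $Q$ be a distribution with $Q(a_t)=xp_t$. For $0<p\le p_t$, define distributions $P'$ and $Q'$ by

$$
P=p\,e+(1-p)P',\qquad Q=px\,e+(1-px)Q'.
$$

The masses split off at $a_t$ are in ratio $x$, as is any mass that remains there. Therefore

$$
\begin{aligned}
\mathrm{KL}(P\|Q)&=-p\log x+\sum_a(1-p)P'(a)\log\frac{(1-p)P'(a)}{(1-px)Q'(a)}\\
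&=g(p,x)+(1-p)\,\mathrm{KL}(P'\|Q').
\end{aligned}\tag{8}
$$

(a) Take $p=p_t$. Then (8) gives $\mathrm{KL}(P\|Q)\ge g(p_t,x)$. Since $P'(a_t)=0$, we may choose $Q'=P'$, which gives equality. A distribution whose ratio lies beyond $x$ does no better: a suitable mixture of it with $P$ has ratio exactly $x$ and, by convexity, no larger divergence.

(b) Keep the minimizer $Q$ from (a), and apply (8) with $p<p_t$. Now $P'(a_t)>0$ and

$$
\frac{Q'(a_t)}{P'(a_t)}=\frac{x-px}{1-px}\ne1.
$$

Hence $\mathrm{KL}(P'\|Q')>0$, so $g(p_t,x)>g(p,x)$. ∎

**Proof of Lemma 2.** Suppose that $A_t>0$ and $(1+\epsilon)p_t\ge1$. Then the $t$-th term of the objective equals $r_t(\pi)A_t$ for every policy. This forces $\pi^{\rm P}(a_t|s_t)=1$ and $D_t(\pi^{\rm P})=\infty$, contrary to the assumption. Thus $x_tp_t<1$ for all $t$.

Consequently, (1) with $c_t=x_t$ can be satisfied, and it describes the maximizers. Lemma 1(a) gives $D_t(\pi^{\rm P})=g(p_t,x_t)$ when $A_t\ne0$. When $A_t=0$, there is no constraint at $s_t$, so $D_t(\pi^{\rm P})=0$.

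By Lemma 1(b), among the samples with $A_t>0$, the divergence is largest exactly when $p_t=p^+$. The same holds for $A_t<0$ and $p^-$. This proves (3) and the strict inequality. ∎

### A.2 Results in Section 5

**Proof of Theorem 1.** Use the untruncated ranges. Let $\pi^*$ be a policy that attains the maximum in (5) at every sampled state. It satisfies (1) with $c_t=y_t$, so this condition describes the maximizers of TRGPPO, and $\pi^*$ is one of them.

*Chain (6).* The first and last inequalities are condition (1) for the two methods. The middle one follows from (5), because $D_t(\pi^{\rm P})\le\delta$ by (3).

*Chain (7).* By (6), $\pi^{\rm G}$ is also a maximizer of PPO, so the minimality of $\pi^{\rm P}$ gives $D_t(\pi^{\rm P})\le D_t(\pi^{\rm G})$. The minimality of $\pi^{\rm G}$ gives $D_t(\pi^{\rm G})\le D_t(\pi^*)\le\delta$.

The inequality $x_tA_t\le y_tA_t$ in (6) is (i). In particular, truncation changes no active endpoint. Taking the maximum over $t$ in (7) and using (3) gives (ii). The penalties in $\hat M$ therefore cancel, and (6) yields

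$$
\hat M(\pi^{\rm G})-\hat M(\pi^{\rm P})=\frac1T\sum_t\big(r_t(\pi^{\rm G})-r_t(\pi^{\rm P})\big)A_t\ge0.
$$

Finally, let $A_t\ne0$ and $p_t\notin\{p^+,p^-\}$. Lemma 2 gives $D_t(\pi^{\rm P})<\delta$, and finiteness of this divergence gives $0<\pi^{\rm P}(a_t|s_t)<1$. Move a little mass onto $a_t$ if $A_t>0$, or off it if $A_t<0$. This increases $r_tA_t$ and, by continuity, keeps $D_t$ below $\delta$. By (5), the middle inequality of (6) is strict at this sample, which completes (iii). ∎

**Proof of Corollary 1.** For $x=1\pm\epsilon$, the required inequality at sample $t$ says that some policy with $D_t\le\delta$ reaches $x$. If $xp_t\ge1$, no policy does so with finite divergence. Otherwise, by Lemma 1(a), one does exactly when $g(p_t,x)\le\delta$. By Lemma 1(b), these conditions hold at every sample if and only if they hold at $p^*$. The last assertion follows from (2). ∎
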